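# Selection of Learning Experts Without an Evaluation Phase

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learning expert turns a log of contexts, actions and rewards into a policy. To choose among several experts, one normally plays additional rounds, or withholds a part of the log from the experts. We show that in classification with bandit feedback neither is needed, provided that there are at least three classes. Consider $M$ arbitrary experts trained on the same $n$ independent rounds of uniform exploration over $K\ge3$ classes. From this log alone, our algorithm obtains the expected reward of the best expert up to $O((K\log^2M/n)^{1/4})$. We assume no stability of the experts and no noise in the classes. The experts are called as black boxes, a polynomial number of times for each decision. A lower bound shows that the worst-case loss due to selection vanishes if and only if $\log M=o(\sqrt{n/K})$. For experts that predict class probabilities under the square loss, we obtain the minimax rate $\min\{1,\sqrt{K/n}\,\log M\}$. With two classes, or with full information, the worst-case loss remains constant even for two experts. More generally, consider a known finite feedback that depends only on the class and can reveal each class. Then evaluation can be dispensed with exactly when every two classes can produce the same outcome.**

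## I. INTRODUCTION

In *classification with bandit feedback* [2], a player sees a context, proposes one of $K$ classes, and is only told whether the proposal was right. Many learning algorithms can be trained on a log of such rounds, and each has parameters. Allesiardo and Féraud [1] call a configured algorithm a *learning expert*, and ask how to do as well as the best of $M$ of them. Their Learn Then Explore and Exploit algorithm (LTEE) trains all the experts on $n$ shared exploration rounds, and then plays further rounds to evaluate them. Their lower bound adds the two costs, on the ground that, in the worst case, the learning data are of no use for evaluation.

In this paper, we ask whether the second phase is needed at all. Given only the $n$ rounds that the experts have used, can the player do as well as the best of them?

There are three usual approaches to selection. The first runs a master algorithm over bandit algorithms ([3], [4], [5]). It divides the feedback among them, and its guarantee is an inflated version of their regret bounds. The second is hold-out or cross-validation [6]. Its assumption-free guarantees compare the player with experts trained on fewer than $n$ observations. The third aggregates estimators on their own training data, but it relies on a special structure, such as affine estimators in regression ([9], [10]).

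None of these approaches answers the question, and there are reasons to expect a negative answer. An expert can memorize its log. It can also be good with $n$ observations and useless with slightly fewer. Nachum, Urbanke and Weinberger [8] use linear functions over finite fields to show how such thresholds defeat cross-validation. Luo and Barber [7] prove that black-box tests have little power to compare learning algorithms unless the data are many times larger than the training size.

**Our contribution:** We show that the answer depends on the feedback. It is negative with full information, and positive with bandit feedback on $K\ge3$ classes.

- We give an algorithm, Learn Then Exploit (LTE), which plays no additional round. For a uniform log and $K\ge3$, its expected reward is within $11(K\ln^2(eM)/n)^{1/4}$ of that of the best expert trained on the whole log. This holds for all experts and all distributions (Theorem 1 and Corollary 1).
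- In the same setting, $\exp(o(\sqrt{n/K}))$ is exactly the number of experts that can be handled with a vanishing loss. For the square loss, our upper and lower bounds match up to constant factors (Theorems 2 and 3, Corollary 2).
- Among known finite feedbacks that depend only on the class and can reveal each class, we characterize those for which no evaluation is needed (Theorem 4). Bandit feedback on two classes is not among them.

The algorithm rests on two observations. Firstly, the number of successes in the log is random, with a standard deviation of order $\sqrt{n/K}$. This randomness comes from exploration, so the distribution of the data cannot remove it. Secondly, a success reveals the class, so the player can turn it into a failure. The player can thus rebuild logs of the same size with fewer and fewer successes, and test the experts on the successes that it removes.

The difficulty is that a removed success must stay in the log as a failure, since the experts may need all $n$ contexts. This failure is a hint about the class, and no such hint comes with a new context. Our main technical step shows that the advantage given by the hint is compensated in the potential of exponential weights, provided that any two classes can produce the same hint. This is where the third class is needed.

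We build on exponential weights [12], progressive validation [11] and progressive mixtures [13]. Hiding a part of each observation from a learner is the idea of data fission [14]. Working within the natural fluctuations of a sample is the idea of sample amplification [15]. To our knowledge, it was not known that exploration alone gives an oracle inequality at the full sample size for arbitrary learners.

Section II states the problem and Section III presents the algorithm. Section IV gives the lower bounds. Section V treats other logging policies and general binary rewards.

## II. SELECTION OF LEARNING EXPERTS FROM A SINGLE LOG

Let $X$ be a set of contexts, $C$ a finite set of at least two classes, and $D$ an unknown distribution on $X\times C$. Let $O$ be a finite set of outcomes. A *feedback* is a known family of distributions $Q(\cdot|x,c)$ on $O$. An *observation* $(x,o)$ is obtained by drawing $(x,c)\sim D$ and then $o\sim Q(\cdot|x,c)$. The *log* $S$ consists of $n\ge1$ independent observations. All maps are assumed to be measurable.

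Our main example is the *uniform bandit log*. Here $C=\{1,\dots,K\}$, an action $k$ is drawn uniformly from $C$, and the outcome is $(k,[\![k=c]\!])$. With *full information*, the outcome is $c$.

An *expert* is any map, possibly randomized, from sequences of $n$ observations to policies. A policy $\pi$ maps a context to a prediction, and suffers a loss $\ell(\pi(x),c)\in[0,1]$. We consider two losses in particular:

- the *error* $\ell(k,c)=[\![k\ne c]\!]$, which is one minus the reward;
- the *square loss* $\ell(f,c)=\frac12\|f-e_c\|^2$, where $f$ is a probability vector on $C$, $e_c$ is the $c$-th basis vector, and $\|\cdot\|$ is the Euclidean norm.

There are $M\ge2$ experts. Let $\pi_m$ be the policy of expert $m$ trained on $S$. Its expected loss is

$$L_m=\mathbb E\,[\ell(\pi_m(x),c)],$$

where the expectation covers the log, the randomness of the expert, and a new pair $(x,c)\sim D$. Shuffling the log does not change $L_m$. We therefore always present observations to an expert in a random order, and we treat logs as multisets.

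A *selection algorithm* knows the experts and the feedback. It receives the same log $S$ and the new context $x$, and makes a prediction. Let $L$ be its expected loss. The *price of selection* is

$$\mathcal E(n,M)=\sup_{X,\ \text{experts}}\ \ \inf_{\text{algorithm}}\ \ \sup_D\ \Big(L-\min_mL_m\Big).$$

Our lower bounds thus apply to algorithms that read the code of the experts, use unlimited computation, and make predictions that no expert proposes.

**Definition 1:** Let $0<p<1$ and $0<\kappa\le1$. A feedback is *$(p,\kappa)$-mixed* if the two following conditions hold.

1. Each class $c$ has an outcome $o_c$ that no other class can produce, and for every $x$ there is a distribution $W(\cdot|x,c)$ on $O$ such that
$$Q(\cdot|x,c)=p\,\delta_{o_c}+(1-p)\,W(\cdot|x,c).$$
2. For every $x$ and all $c\ne c'$,
$$\sum_{o}\min\{W(o|x,c),\,W(o|x,c')\}\ge\kappa .$$

For the uniform bandit log, take $o_c=(c,1)$ and $p=1/K$. Then $W(\cdot|x,c)$ is uniform on the $K-1$ failures $(k,0)$ with $k\ne c$. Two classes share $K-2$ failures. Hence, for $K\ge3$, this feedback is mixed with $\kappa=(K-2)/(K-1)$.

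For a $(p,\kappa)$-mixed feedback, we write

$$b_j=\binom nj p^j(1-p)^{n-j},\qquad \sigma=\sqrt{np(1-p)},\qquad \rho=\frac{\ln(eM)}{\kappa\,\sigma}.$$

## III. SELECTION OF LEARNING EXPERTS AS A LEARN THEN EXPLOIT APPROACH

In this section, the feedback is $(p,\kappa)$-mixed. The algorithm marks some observations, uses the marks to score the experts, and turns the scores into weights.

### Marking the Log

Each observation of the form $(x,o_c)$ is *marked* independently with probability $p/Q(o_c|x,c)$. All other observations are unmarked. In the uniform bandit log, the marked observations are exactly the successes. The player knows the class of every marked observation. The marks are never shown to the experts.

For $(x,c)\sim D$, let $P_1$ be the law of $(x,o_c)$, and let $P_0$ be the law of $(x,o)$ with $o\sim W(\cdot|x,c)$.

**Proposition 1:** The log has $j$ marks with probability $b_j$. Given this event, it is distributed as a multiset $S_j$ of independent observations, of which $j$ are marked with law $P_1$ and $n-j$ are unmarked with law $P_0$.

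*Proof:* An observation has law $pP_1+(1-p)P_0$. Only the class $c$ produces $o_c$, so the marking rule assigns the measure $pP_1$ to marked observations. The remainder is $(1-p)P_0$, and the $n$ observations are treated independently. □

### Scoring the Experts

REWIND (Algorithm 1) takes $n+1$ observations and removes their marks one at a time. Before removing a mark, it tests the experts on that observation, after training them on the $n$ others. A test is weighted by $b_j$ when the training log has $j$ marks. Since the $b_j$ sum to one, the scores lie in $[0,1]$.

---

**Algorithm 1** REWIND

**input:** a multiset $U$ of $n+1$ observations, some of them marked
**output:** a vector of scores $g\in[0,1]^M$

1. Set $g=0$.
2. **While** $U$ contains a mark:
   - Draw a marked observation $(x,o_c)$ of $U$ uniformly, and remove it from $U$.
   - Let $j$ be the number of marks left in $U$.
   - **For each** expert $m$, train it on $U$ to get a policy $\pi$, and add $b_j\,\ell(\pi(x),c)$ to $g_m$.
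   - Draw $o\sim W(\cdot|x,c)$, and add the unmarked observation $(x,o)$ to $U$.

---

### Weighting the Experts

REWIND needs one more observation than the log contains. The new context $x$ supplies it, but its outcome is unknown. LTE (Algorithm 2) tries every outcome $o$ and obtains a vector of exponential weights for each. Some of these outcomes are impossible under the true class, and the corresponding weights can be arbitrary.

LTE then looks for the class whose possible outcomes give the most consistent weights. Consistency is measured by the length of the average of the square roots of the weights. This class does not have to be the true one.

---

**Algorithm 2** LEARN THEN EXPLOIT (LTE)

**input:** the log $S$, a new context $x$, a rate $\eta>0$
**output:** a prediction for $x$

1. Train each expert $m$ on $S$ to get $\pi_m$. Mark $S$. Set $R=\lceil(n+1)\eta^2/8\rceil$.
2. **For each** $o\in O$:
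   - Let $\hat G^o$ be the average of $R$ independent runs of REWIND on $S+(x,o)$, where $(x,o)$ is unmarked.
   - Set $s^o_m=\Big(e^{-\eta\hat G^o_m}\big/\sum_{m'}e^{-\eta\hat G^o_{m'}}\Big)^{1/2}$ for each $m$.
3. **For each** $c\in C$, set $r^c=\sum_oW(o|x,c)\,s^o$.
4. Choose $c_0\in\arg\max_c\|r^c\|$, and set $u=r^{c_0}/\|r^{c_0}\|$.
5. Draw $m$ with probability $u_m^2$, and predict $\pi_m(x)$.

---

The prediction always comes from an expert trained on the real and complete log, although the choice of this expert depends on the context. Experts are only ever trained on exactly $n$ observations. One decision needs at most $M(1+|O|nR)$ trainings.

The following lemma is the key to the analysis. The single vector $u$ is close to $r^c$ for every class $c$, unless $r^c$ is short. A short $r^c$ makes the potential of exponential weights decrease, and this decrease compensates for the distance.

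**Lemma 1:** For every $c\in C$, the vectors computed by LTE satisfy

$$\|r^c-u\|^2\le\frac5\kappa\,\big(1-\|r^c\|^2\big).$$

**Theorem 1:** Consider a $(p,\kappa)$-mixed feedback and a loss with values in $[0,1]$. For any $\gamma>0$, any $M$ experts and any distribution $D$, LTE run with $\eta=\gamma\kappa\sigma/6$ satisfies

$$L\le(1+\gamma)\min_mL_m+6\Big(1+\frac1\gamma\Big)\rho .$$

**Corollary 1:** With $\gamma=\sqrt{6\rho}$, we have $L-\min_mL_m\le7\sqrt\rho$. In particular, for the uniform bandit log with $K\ge3$,

$$L-\min_mL_m\le11\left(\frac{K\ln^2(eM)}{n}\right)^{1/4}.$$

For comparison, evaluating the experts by importance weighting on $\tau$ additional uniform rounds gives an excess loss of order $\sqrt{K\log M/\tau}$. LTE has the guarantee of an evaluation phase of order $\sqrt{nK}$ rounds, without playing them.

For the square loss, averaging the experts gives a faster rate.

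**Theorem 2:** Consider a $(p,\kappa)$-mixed feedback and the square loss. Run LTE with $\eta=\kappa\sigma/170$, and replace its last step by the prediction $\sum_mu_m^2\,\pi_m(x)$. For any $M$ experts and any distribution $D$,

$$L-\min_mL_m\le170\,\rho .$$

The proofs of these four statements are given in the appendix.

## IV. LIMITS OF SELECTION WITHOUT EVALUATION

### The Number of Experts

The lower bound uses parity functions, whose sharp learning threshold is also exploited in [8]. Here, exploration blurs the threshold, and the width of the blur gives the bound.

**Theorem 3:** Consider the uniform bandit log with $K\ge2$, and let $\omega^2=n\frac2K\big(1-\frac2K\big)$. For the error and for the square loss,

$$\mathcal E(n,M)\ge\frac1{72}\min\left\{1,\ \frac{\lfloor\log_2M\rfloor}{1+\omega}\right\}.$$

When $K=2$, we have $\omega=0$, and the price is at least $1/72$ for every $n$. When $K\ge3$, the bound meets those of Section III as follows.

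**Corollary 2:** Consider the uniform bandit log with $K\ge3$ and $M\ge2$, where $K$ and $M$ may depend on $n$.

- For the error, $\mathcal E(n,M)\to0$ if and only if $\log M=o(\sqrt{n/K})$.
- For the square loss, with absolute constants,
$$\mathcal E(n,M)=\Theta\Big(\min\Big\{1,\ \sqrt{K/n}\,\log M\Big\}\Big).$$

### The Role of the Feedback

We say that a feedback *can reveal each class* if every class produces, with positive probability, an outcome that no other class produces.

**Theorem 4:** Fix a finite feedback $Q(o|c)$ that does not depend on the context and can reveal each class. For the error:

- if every two classes can produce a common outcome, then $\mathcal E(n,M)\to0$ whenever $\log M=o(\sqrt n)$;
- otherwise, $\mathcal E(n,2)\ge1/72$ for every $n$.

The first case is the one where the feedback, seen as a channel, has a zero-error capacity [16] equal to zero. Full information belongs to the second case. Richer feedback can make selection harder because the experts benefit from it too.

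The ability to reveal each class cannot be dropped from Theorem 4.

**Proposition 2:** Suppose that the outcome is drawn uniformly from the $K-1$ wrong classes, with $K\ge3$. For the error, $\mathcal E(n,2)\ge1/64$ for every $n\ge K$.

Hence the price is constant when every round gives the right class, and also when every round gives a wrong class. It vanishes for the random mixture of the two that exploration produces. The proofs for this section are given in the appendix.

## V. APPLICATION TO OTHER BANDIT LOGS

**Non-uniform exploration:** Suppose that the actions are drawn from a known policy with $q(k|x)\ge p>0$ for all $k$ and $x$, such as an $\epsilon$-greedy version of a deployed model. Two classes share the failures of the $K-2$ other actions. For $K\ge3$, the feedback is therefore $(p,(K-2)p)$-mixed, and Theorems 1 and 2 apply.

The $n$ rounds may also be preceded by an arbitrary adaptive history, which is available to the experts and on which $q$ may depend. It suffices to condition on this history. Our results thus cover a system that updates its logging policy between batches of fixed sizes, with $n$ the size of the last batch.

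**General rewards:** Outside classification, a success does not reveal the rewards of the other actions. The method still applies when one action has a known reward, for instance the action of recommending nothing.

**Corollary 3:** Consider $n$ independent rounds of a contextual bandit, with $K\ge2$ actions played uniformly and reward vectors in $\{0,1\}^K$. If the reward of one action is a known constant, then for any $M$ experts there is an instance of LTE whose expected reward is at least that of the best expert minus

$$7\left(\frac{K^3\ln^2(eM)}n\right)^{1/4}.$$

Without such an action, for every $n$ there are two experts against which every selection algorithm loses at least $1/72$ on some distribution.

The proof is given in the appendix.

## VI. CONCLUSION

In classification with bandit feedback on at least three classes, a log collected with known exploration is enough both to train arbitrary experts and to nearly match the best of them. We determined how many experts a uniform log can support, and the optimal rate for the square loss. We also characterized the finite, class-revealing feedbacks for which this is possible.

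Several questions remain open. For the error, with $K\ge3$ and $M$ fixed, our bounds place the price between $n^{-1/2}$ and $n^{-1/4}$, and we have not determined its exponent. Our guarantees hold in expectation, and LTE does not identify the best expert. LTE also retrains the experts for each new context, which takes polynomial time but is too slow for most applications. Finally, it would be interesting to know which sets of reward vectors, beyond those treated here, make evaluation unnecessary.

## APPENDIX

Throughout the appendix, $v_c=1-\|r^c\|^2$ and $W_c(o)=W(o|x,c)$.

### Proof of Lemma 1

*Proof:* Each $s^o$ is a unit vector, so $v_c$ is a variance:

$$v_c=\sum_oW_c(o)\,\|s^o-r^c\|^2 .$$

By the choice of $c_0$, we have $0\le v_{c_0}\le v_c\le1$. Hence

$$\|r^{c_0}-u\|=1-\sqrt{1-v_{c_0}}\le v_{c_0}\le\sqrt{v_c}. \tag{1}$$

This proves the lemma for $c=c_0$.

Let $c\ne c_0$, and let $\nu$ be the distribution proportional to $\min\{W_c,W_{c_0}\}$. Definition 1 gives $\nu\le W_c/\kappa$ and $\nu\le W_{c_0}/\kappa$. Set $t=\sum_o\nu(o)s^o$. With sums over the support of $W_c$,

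$$t-r^c=\sum_oW_c(o)\Big(\frac{\nu(o)}{W_c(o)}-1\Big)(s^o-r^c).$$

The Cauchy–Schwarz inequality gives

$$\|t-r^c\|^2\le\Big(\sum_o\frac{\nu(o)^2}{W_c(o)}-1\Big)v_c\le\frac{1-\kappa}\kappa\,v_c .$$

In the same way, $\|t-r^{c_0}\|^2\le\frac{1-\kappa}\kappa v_{c_0}\le\frac{1-\kappa}\kappa v_c$. With (1) and the triangle inequality, we obtain

$$\|r^c-u\|^2\le\big(2\sqrt{1-\kappa}+\sqrt\kappa\big)^2\,\frac{v_c}\kappa\le\frac{5v_c}\kappa .\qquad\square$$

### Two Auxiliary Lemmas

**Lemma 2:** For every $j$, $b_j\le1/\sigma$.

*Proof:* For $|t|\le\pi$,

$$|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)\le\exp\big(-4p(1-p)t^2/\pi^2\big).$$

By Fourier inversion,

$$b_j\le\frac1{2\pi}\int_{\mathbb R}e^{-2\sigma^2t^2/\pi^2}dt=\frac{\sqrt{\pi/8}}\sigma .\qquad\square$$

Consider a run of LTE on a context $x$ whose true class is $c$. Let $\ell_m=\ell(\pi_m(x),c)$. Let $\hat\ell$ be the loss of LTE, averaged over the draw of step 5 if there is one.

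**Lemma 3:** Let $\beta>0$. Suppose that, in every run and for every $0<\lambda\le\eta/\sigma$,

$$\ln\sum_m(r^c_m)^2e^{-\lambda\ell_m}\le-\beta\lambda\hat\ell. \tag{2}$$

Then $\beta L\le L_m+\ln(eM)/\eta$ for every $m$.

*Proof:* Define the convex function

$$\Psi(g)=\ln\sum_me^{-\eta g_m}.$$

Let $G(U)$ be the expected output of REWIND on $U$. For $0\le j\le n+1$, let $U_j$ consist of $n+1$ independent observations, of which $j$ are marked with law $P_1$ and the others are unmarked with law $P_0$. We study the potential

$$\Phi_j=\mathbb E\,[\Psi(G(U_j))].$$

Let $L(j)$ and $L_m(j)$ be the expected losses of LTE and of expert $m$ on the log $S_j$. By Proposition 1,

$$L=\sum_{j=0}^nb_jL(j),\qquad L_m=\sum_{j=0}^nb_jL_m(j). \tag{3}$$

*Step 1: the recursion.* Fix $j\le n$, and let $(x,c)\sim D$ be independent of $S_j$. Adding the marked observation $(x,o_c)$ to $S_j$ gives a multiset distributed as $U_{j+1}$. Adding instead an unmarked $(x,o)$ with $o\sim W_c$ gives a multiset distributed as $U_j$.

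Let $\bar\ell(S,x,c)$ be the vector of losses on $(x,c)$ of the experts trained on $S$, averaged over the order of $S$ and the randomness of the experts. For a log $S$ with $j$ marks, set

$$\Gamma(S,x,c)=b_j\,\bar\ell(S,x,c)+\sum_oW_c(o)\,G(S+(x,o)).$$

Condition on the first iteration of REWIND. If $U$ has $j+1$ marks, then $G(U)$ is the average of $\Gamma(U-(x,o_c),x,c)$ over the marked observations $(x,o_c)$ of $U$. When $U=U_{j+1}$, each term of this average is distributed as $\Gamma(S_j,x,c)$. By linearity and by Jensen's inequality,

$$\mathbb E\,G_m(U_{j+1})=\mathbb E\,G_m(U_j)+b_jL_m(j), \tag{4}$$

$$\Phi_{j+1}\le\mathbb E\,\Psi(\Gamma(S_j,x,c)). \tag{5}$$

*Step 2: the decrease of the potential.* Run LTE on the marked log $S_j$ and the context $x$, and set

$$\hat\Gamma_m=b_j\ell_m+\sum_oW_c(o)\,\hat G^o_m .$$

Given $(S_j,x,c)$, the mean of $\hat\Gamma$ is $\Gamma(S_j,x,c)$. By (5) and Jensen's inequality, $\Phi_{j+1}\le\mathbb E\,\Psi(\hat\Gamma)$.

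Let $\lambda=\eta b_j$, which is at most $\eta/\sigma$ by Lemma 2. Since $e^{-\eta\hat G^o_m}=(s^o_m)^2e^{\Psi(\hat G^o)}$,

$$\Psi(\hat\Gamma)=\sum_oW_c(o)\Psi(\hat G^o)+\ln\sum_m\Big(\prod_o(s^o_m)^{W_c(o)}\Big)^2e^{-\lambda\ell_m}.$$

A weighted geometric mean is at most the corresponding arithmetic mean, so the product is at most $r^c_m$. By (2),

$$\Psi(\hat\Gamma)\le\sum_oW_c(o)\Psi(\hat G^o)-\beta\eta b_j\hat\ell. \tag{6}$$

Given $(S_j,x,c)$, each $\hat G^o_m$ is an average of $R$ independent variables in $[0,1]$ with mean $G_m(S_j+(x,o))$. The concavity of the logarithm and Hoeffding's lemma give

$$\mathbb E\big[\Psi(\hat G^o)\,\big|\,S_j,x,c\big]\le\Psi\big(G(S_j+(x,o))\big)+\frac{\eta^2}{8R}.$$

By Step 1, $\mathbb E\sum_oW_c(o)\Psi(G(S_j+(x,o)))=\Phi_j$. Taking expectations in (6) and using the value of $R$, we get

$$\Phi_{j+1}\le\Phi_j+\frac1{n+1}-\beta\eta\,b_jL(j). \tag{7}$$

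*Step 3: summation.* As $G(U_0)=0$, we have $\Phi_0=\ln M$. By (3) and (4),

$$\Phi_{n+1}\ge-\eta\,\mathbb E\,G_m(U_{n+1})=-\eta L_m .$$

Summing (7) from $j=0$ to $n$ gives $-\eta L_m\le\ln M+1-\beta\eta L$. □

### Proof of Theorem 1

*Proof:* We check (2) with $\beta=1/(1+\gamma)$. Here $\hat\ell=\sum_mu_m^2\ell_m$. Let $a=\lambda/(1+\lambda)$ and $A=\sum_m(r^c_m)^2\ell_m$.

For $z\in[0,1]$, we have $e^{-\lambda z}\le1-(1-e^{-\lambda})z\le1-az$. Therefore

$$\ln\sum_m(r^c_m)^2e^{-\lambda\ell_m}\le\ln(1-v_c-aA)\le-(v_c+aA). \tag{8}$$

The map $z\mapsto(\sum_mz_m^2\ell_m)^{1/2}$ is a seminorm bounded by the Euclidean norm. Lemma 1 thus gives

$$\sqrt{\hat\ell}\le\sqrt A+\sqrt{5v_c/\kappa}.$$

By the Cauchy–Schwarz inequality,

$$\hat\ell\le\Big(\frac1a+\frac5\kappa\Big)(aA+v_c)\le\Big(\frac1\lambda+\frac6\kappa\Big)(aA+v_c)\le\frac{1+\gamma}\lambda\,(aA+v_c),$$

where the last step uses $\lambda\le\eta/\sigma=\gamma\kappa/6$. Together with (8), this is (2). Lemma 3 gives $L\le(1+\gamma)(L_m+6\rho/\gamma)$ for every $m$. □

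### Proof of Corollary 1

*Proof:* Since $L_m\le1$ and $6\rho=\gamma^2$, Theorem 1 bounds the excess loss by $2\gamma+\gamma^2$. If $\gamma\le1/2$, this is at most $5\gamma/2$. Otherwise $5\gamma/2>1$, which bounds any excess loss. Finally, $5\gamma/2\le7\sqrt\rho$.

For the uniform bandit log with $K\ge3$, we have $\kappa\ge1/2$ and $p(1-p)\ge2/(3K)$. Hence

$$\rho\le\ln(eM)\sqrt{6K/n}, \tag{9}$$

and $7\cdot6^{1/4}\le11$. □

### Proof of Theorem 2

*Proof:* We check (2) with $\beta=1$, for $\lambda\le\kappa/170$. Let $f_m=\pi_m(x)$ and $f=\sum_mu_m^2f_m$, so that $\hat\ell=\ell(f,c)$. Set

$$d_m=\ell_m-\hat\ell=\Big\langle f_m-f,\ \frac{f_m+f}2-e_c\Big\rangle,\qquad V=\sum_mu_m^2d_m^2 .$$

We have $|d_m|\le1$. Since the simplex has diameter $\sqrt2$, we also have $d_m^2\le2\|f_m-f\|^2$. It follows that

$$\sum_mu_m^2d_m=\frac12\sum_mu_m^2\|f_m-f\|^2\ge\frac V4 .$$

Let $h_m=e^{-\lambda d_m}-1$. As $|\lambda d_m|\le1$, we have $h_m\le-\lambda d_m+\lambda^2d_m^2$ and $|h_m|\le2\lambda|d_m|$. Write $r^c=u+z$. Then

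$$
\begin{aligned}
\sum_m(r^c_m)^2e^{-\lambda d_m}-1
&=-v_c+\sum_m\big(u_m^2+2u_mz_m+z_m^2\big)h_m\\
&\le-v_c-\frac{\lambda V}4+\lambda^2V+4\lambda\sqrt V\,\|z\|+2\lambda\|z\|^2\\
&\le-v_c+\lambda V\Big(\lambda-\frac18\Big)+34\lambda\|z\|^2 .
\end{aligned}
$$

The last line uses $4\sqrt V\|z\|\le V/8+32\|z\|^2$. By Lemma 1, $34\lambda\|z\|^2\le170\lambda v_c/\kappa\le v_c$. Since also $\lambda\le1/8$, the right side is nonpositive. This is (2), and Lemma 3 gives $L\le L_m+170\rho$. □

### Proof of Theorem 3

*Proof:* Let $s=\lfloor\log_2M\rfloor$, and let $d\ge s$ be an integer to be chosen. For $\theta\in\mathbb F_2^d$, define $D_\theta$ as follows. The context $x$ is uniform on $\mathbb F_2^d$. The class is $1$ if $\langle\theta,x\rangle=0$, and $2$ otherwise.

An observation reveals $\langle\theta,x\rangle$ when its action is $1$ or $2$. Otherwise, it carries no information on $\theta$. The number $J$ of informative observations is independent of $\theta$ and of the contexts. It is binomial, with mean $\bar J=2n/K$ and variance $\omega^2$.

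Let $\phi(d)$ be the probability that a uniform vector of $\mathbb F_2^d$ lies in the span of $J$ other independent uniform vectors. In particular, $\phi(0)=1$.

Draw $\theta$ uniformly. If the new context is outside the span of the informative contexts, its class is uniform on $\{1,2\}$ given all that the player has seen. On average over $\theta$, every algorithm therefore has error at least $(1-\phi(d))/2$, and square loss at least $(1-\phi(d))/4$.

We take one expert for each $z\in\mathbb F_2^s$, repeating some of them if $M>2^s$. Expert $z$ assumes that the first $s$ coordinates of $\theta$ equal $z$. When this assumption and the log determine the class of $x$, it predicts this class. Otherwise, it guesses uniformly between the classes $1$ and $2$, or, for the square loss, gives them probability $1/2$ each.

For every $\theta$, the expert whose assumption is true has error $(1-\phi(d-s))/2$ and square loss $(1-\phi(d-s))/4$. Hence, for both losses,

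$$\mathcal E(n,M)\ge\frac{\phi(d-s)-\phi(d)}4. \tag{10}$$

It remains to choose $d$. The span of $j$ vectors contains at most a fraction $2^{j-d}$ of the space. Moreover, by a union bound over the nonzero linear forms, $j$ uniform vectors fail to span the space with probability at most $2^{d-j}$. By Chebyshev's inequality, $\mathbb P(|J-\bar J|>3\omega)\le1/9$. Set

$$d_0=\max\{0,\lfloor\bar J-3\omega-3\rfloor\},\qquad d_1=\lceil\bar J+3\omega+3\rceil .$$

As $1/9+1/8<1/4$, we get $\phi(d_0)\ge3/4$, and $\phi(d)\le1/4$ for all $d\ge d_1$. Also, $d_1-d_0\le6\omega+8$.

Let $I=\lceil(6\omega+8)/s\rceil$. Then $\phi(d_0)-\phi(d_0+Is)\ge1/2$, so one of the values $d=d_0+is$, with $1\le i\le I$, satisfies

$$\phi(d-s)-\phi(d)\ge\frac1{2I}\ge\frac1{18}\min\Big\{1,\frac s{1+\omega}\Big\}.$$

Substituting in (10) concludes the proof. □

### Proof of Corollary 2

*Proof:* Since $\omega\le\sqrt{2n/K}$, Theorem 3 gives $\mathcal E(n,M)=\Omega(\min\{1,\sqrt{K/n}\log M\})$ for both losses. For the error, Corollary 1 shows that the price vanishes when $\sqrt{K/n}\log M\to0$. For the square loss, the matching upper bound follows from Theorem 2, from (9), and from $\mathcal E(n,M)\le1$. □

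### Proof of Theorem 4

*Proof:* Let $o_c$ be an outcome that reveals $c$, and set $p=\frac12\min_cQ(o_c|c)$. The first condition of Definition 1 holds, and $W(\cdot|c)$ has the same support as $Q(\cdot|c)$. If every two classes share an outcome, the second condition holds for some $\kappa>0$ that does not depend on $n$. Corollary 1 then gives the first claim.

Otherwise, two classes have disjoint sets of outcomes. Use them as the classes $1$ and $2$ in the proof of Theorem 3. Every observation reveals its class and, given the class, its outcome is independent of $\theta$. That proof therefore applies with $J=\bar J=n$, $\omega=0$ and $s=1$. □

### Proof of Proposition 2

*Proof:* Let $\alpha=(1-1/K)^n\le1/2$ and $N=\lceil1/\alpha\rceil$. The context is uniform on $\{1,\dots,K\}^{2N}$. The class is its $\theta$-th coordinate, where $\theta$ is drawn uniformly from $\{1,\dots,2N\}$.

An index *survives* if its coordinate differs from the outcome in every observation of the log. The true index survives, and each other index survives independently with probability $\alpha$. The posterior of $\theta$ is uniform on the survivors.

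Split the indices into two halves of size $N$. Expert $m\in\{1,2\}$ is the Bayes rule for the uniform prior on half $m$. Given any log, the posterior expected error of the expert whose half contains $\theta$ is at most that of any selection algorithm, since this expert is the Bayes rule with one more bit of information.

Now suppose that each half has exactly one survivor. The expert whose half contains $\theta$ makes no error. Any selection algorithm has error at least $(1-1/K)/2\ge1/4$, because the two survivors disagree on a new context with probability $1-1/K$. This event has probability

$$N\alpha(1-\alpha)^{2(N-1)}\ge(1-\alpha)^{2/\alpha}\ge\frac1{16}.$$

The excess error is thus at least $1/64$ on average over $\theta$, and hence for some $\theta$. □

### Proof of Corollary 3

*Proof:* Let action $K$ have the known reward $y_K$. Given a context and a reward vector $y$, draw $a$ uniformly from $\{1,\dots,K-1\}$, and call $c=(a,y_a)$ the class.

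A uniform round shows $c$ with probability $p=(K-1)/K$. Otherwise, it shows the constant outcome $(K,y_K)$. This feedback is $(p,1)$-mixed, with $\sigma=\sqrt{n(K-1)}/K$. Define the loss

$$\ell(k,c)=[\![k=a]\!]\,(1-y_a)\quad\text{for }k<K,\qquad \ell(K,c)=\frac{1-y_K}{K-1}.$$

A policy with mean reward $\mu$ has expected loss $(1-\mu)/(K-1)$. Multiplying the inequality of Theorem 1 by $K-1$ gives the same inequality for one minus the expected rewards, with $\rho$ replaced by

$$\rho'=(K-1)\rho\le\frac{K^{3/2}\ln(eM)}{\sqrt n}.$$

Taking $\gamma=\sqrt{6\rho'}$, as in the proof of Corollary 1, bounds the loss of reward by $7\sqrt{\rho'}$.

For the second claim, use the contexts of the proof of Theorem 3. Reward action $1$ exactly when $\langle\theta,x\rangle=0$, and reward all other actions exactly when $\langle\theta,x\rangle=1$. Every observation reveals this bit, and choosing an action amounts to predicting it. The proof of Theorem 3 applies with $J=\bar J=n$, $\omega=0$ and $s=1$. □
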